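# RAC: Rounded Anchors with Caching for Gradient-Optimal Unlearning in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to logarithmic factors and in every dimension, how many gradient evaluations exact machine unlearning requires in smooth stochastic convex optimization. A model trained on $n$ records in dimension $d$ must keep the minimax excess risk $O(1/\sqrt n)$ while up to half of the records are deleted, and every published model must be distributed as if it had been retrained. The proposed method, **R**ounded **A**nchors with **C**aching (**RAC**), evaluates most of its gradients at a few randomized anchor points and reuses them whenever an anchor recurs. With $\bar d=\min\{d,n\}$, the optimal amortized cost per deletion is shown to be: i) $\tilde\Theta(1+\bar d/\sqrt n)$ on i.i.d. data, which is polylogarithmic whenever $d\le\sqrt n$; and, ii) $\tilde\Theta(\sqrt{\bar d})$ on worst-case data. The best previous bound was $\tilde O(\sqrt{n\bar d})$. The lower bounds hold for all first-order schemes, even with unlimited memory, polynomial precomputation and approximate unlearning.

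## 1 Introduction

We study how to maintain a solution of

$$\min_{x\in\mathcal W}F(x)\qquad\text{with}\qquad F(x):=\mathbb E_{f\sim P}\,f(x)\tag{1}$$

while training records are being withdrawn. Here $\mathcal W\subset\mathbb R^d$ is convex, and $P$ is an unknown distribution over smooth, convex, Lipschitz losses. A record consists of an identifier and a loss. From $n$ independent records, one pass of stochastic gradient descent (SGD) attains the minimax excess risk $O(1/\sqrt n)$.

Data protection rules allow users to have their records deleted. *Exact unlearning* asks that the model published after a deletion have the same law as a model trained without the record (Cao and Yang, 2015; Ginart et al., 2019). Retraining achieves this with $n$ gradient evaluations per deletion. Ullah et al. (2021) asked how much of that work can be avoided, and Ullah and Arora (2023) singled out the gradient complexity of unlearning for (1) as a fundamental question. **Our goal** is to determine this complexity as a function of both $n$ and $d$.

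### 1.1 Prior art

Earlier results on unlearning fall into two groups.

**Unlearning algorithms.** Ullah et al. (2021) obtained exact unlearning by coupling two runs of a learner that is stable in total variation (TV). Ullah and Arora (2023) refined this approach to reach risk $\tilde O(1/\sqrt n+\sqrt d/q)$ with $q$ gradients per deletion. The minimax risk thus costs $\tilde O(\sqrt{nd})$, which they reduce to $\tilde O(n^{3/4})$ for smooth generalized linear models. Their schemes also make the internal state exact; exactness of the model alone is what they call weak unlearning. Approximate notions modeled on differential privacy are studied in (Neel et al., 2021; Sekhari et al., 2021; Allouah et al., 2024; Doikov and Koloskova, 2026).

**Limits of unlearning.** Known lower bounds concern the risk of TV-stable learners (Ullah et al., 2021), schemes without side information (Huang and Canonne, 2023), or the statistical price of unlearning (Regehr et al., 2026). They do not limit the gradient evaluations of a scheme that may store and precompute whatever it likes.

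### 1.2 Our contributions

A TV-based scheme adds noise to its gradient estimates. If a deletion moves an estimate by $\delta$ standard deviations of that noise, the scheme recomputes with probability about $\delta$, so $T$ deletions cause about $T\delta$ recomputations.

On i.i.d. data, however, the estimates move like a random walk and keep returning to earlier positions. RAC couples all time steps through one random rounding map and stores the gradients it has computed. We show that only about $1+T\delta^2$ *distinct* roundings occur, and that this remains true through $\log n$ adaptive stages. Combined with variance reduction, this gives the upper bounds in Table 1.

For the lower bounds, we hide a constraint in a $1/\sqrt n$ fraction of the records. Its direction is built from records that are about to be deleted, in such a way that no earlier query can reveal it, although a retrained learner must react to it. A scheme therefore has to keep searching for such constraints even when they are absent.

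| Method | i.i.d. data | Worst-case data |
|---|---|---|
| Retraining | $n$ | $n$ |
| Ullah and Arora (2023) | $\sqrt{n\bar d}$ | $\sqrt{n\bar d}$ |
| **RAC** (Theorems 1, 3) | $1+\bar d/\sqrt n$ | $\sqrt{\bar d}$ |
| **Lower bound** (Theorems 2, 4, Proposition 1) | $1+\bar d/\sqrt n$ | $\sqrt{\bar d}$ |

**Table 1:** Gradient evaluations per deletion at risk $O(1/\sqrt n)$, with training amortized over $n/2$ deletions. Logarithmic factors are omitted.

**Notation.** $\|\cdot\|$ is the Euclidean norm and $e_i$ is the $i$th unit vector. We write $x^*$ for a minimizer of (1) and $\Delta(x):=F(x)-F(x^*)$. A tilde hides powers of $\log n$. Throughout, $n$ is sufficiently large.

## 2 RAC: Rounded Anchors with Caching Approach

We first describe the rounding map, which is the Poisson representation of a Gaussian (Maddison, 2016; Li and El Gamal, 2018). Let $\{(y_i,s_i)\}$ be a Poisson process on $\mathbb R^d\times(0,\infty)$ with Lebesgue intensity, and let $\varphi_g$ be the density of $\mathcal N(g,\sigma^2I)$. Put $\tau_i(g):=s_i/\varphi_g(y_i)$, and let $\mathcal R(g)$ be the point $y_i$ with the smallest $\tau_i(g)$.

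For the analysis, we also give every point a weight. For $\kappa\ge1$, set

$$\psi_i(g):=\Big(\inf_k\tau_k(g)\big/\tau_i(g)\Big)^{\kappa}\in[0,1].$$

The selected point has weight one.

**Lemma 1 (rounding).** *For fixed $g,g'$ and measurable $\phi\ge0$:*

1. $\mathcal R(g)\sim\mathcal N(g,\sigma^2I)$;
2. $\mathbb P(\mathcal R(g)\ne\mathcal R(g'))\le\|g-g'\|/\sigma$;
3. $\mathbb E\sum_i\psi_i(g)^2\phi(y_i)=\big(1+\frac1{2\kappa-1}\big)\,\mathbb E\,\phi(\mathcal R(g))$;
4. $\mathbb E\sum_i(\psi_i(g)-\psi_i(g'))^2\le2\kappa\|g-g'\|^2/\sigma^2$.

Parts 1 and 2 are known; see also (Angel and Spinka, 2019). The bound in part 4 is quadratic in the displacement. To exploit it, we use the following consequence of the forward–backward martingale decomposition (Lyons and Zheng, 1988; Naor et al., 2006).

**Lemma 2 (maximal inequality).** *For a stationary reversible Markov chain $Z_0,\dots,Z_T$ and a bounded function $h$,*

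$$\mathbb E\max_{t\le T}h(Z_t)^2\le4\,\mathbb E\,h(Z_0)^2+84\,T\,\mathbb E\big(h(Z_1)-h(Z_0)\big)^2.$$

**Slots.** Let $J:=\lfloor\log_4(n/100)\rfloor$. Set $\rho:=3/2$ if $d\le n$ and $\rho:=4$ otherwise, and put $M_j:=4^J\rho^{\,j-J}\ge4^j$. Stage $j\in\{0,\dots,J-1\}$ owns blocks of slots $B_{j,0},\dots,B_{j,j}$ and $I_j$, with

$$|B_{j,i}|=\lceil M_j(i+1)^22^{-i}\rceil,\qquad |I_j|=2^j.$$

All blocks are disjoint. Since $\sum_i|B_{j,i}|\le24M_j$, there are at most $50\cdot4^J\le n/2$ slots. We add idle slots to make exactly $\lfloor n/2\rfloor$. Each slot holds a different record.

**Stages.** Fix $x_0\in\mathcal W$, and adopt the convention $\nabla f(x_{-1}):=0$. Given the anchors $x_0,\dots,x_j$, stage $j$ computes

$$\textbf{RAC estimate}\qquad g_j=\sum_{i=0}^j\frac1{|B_{j,i}|}\sum_{f\in B_{j,i}}\big(\nabla f(x_i)-\nabla f(x_{i-1})\big),\qquad\hat g_j=\mathcal R_j(g_j).\tag{2}$$

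The maps $\mathcal R_j$ use independent Poisson processes and $\sigma_j:=2^{-j}/\sqrt d$. Starting from $z_0=x_j$, the stage then passes over the losses $f_0,f_1,\dots$ in $I_j$:

$$\textbf{RAC iteration}\qquad z_{r+1}=\mathrm{Proj}_{\mathcal W}\Big(z_r-\tfrac1{40}\big(\nabla f_r(z_r)-\nabla f_r(x_j)+\hat g_j\big)\Big).\tag{3}$$

The next anchor $x_{j+1}$ is the average of $z_1,\dots,z_{2^j}$. Step (3) is an SVRG inner loop (Johnson and Zhang, 2013; Xiao and Zhang, 2014), and (2) is a telescoping estimator of the kind used by Nguyen et al. (2017).

**Algorithm 1 (RAC)**

1. **Initialize:** draw the Poisson processes, and fill the slots by a uniformly random injection into the dataset.
2. **Compute** (2)–(3) for all stages and **publish** $x_J$. Query a gradient only if it is not in the cache, and then store it.
3. **On a deletion:** if the record occupies a slot, replace it by a uniformly random unassigned record, as in (Ullah and Arora, 2023). Go to step 2.

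We make two remarks on the algorithm.

**R1)** The cache never affects the published model, but it retains anchors that were computed from deleted records. The *purging variant* of RAC discards, after every request, all entries not used by the current computation.

**R2)** As usual in oracle complexity, only queries are counted. The Poisson processes are treated as a read-only random tape, and we make no claim about arithmetic or memory cost.

## 3 Risk and gradient complexity

We work under the following normalization. Other fixed constants reduce to it by rescaling.

**Assumption 1:** *$\mathcal W$ is compact and convex, with diameter at most $1$.*

**Assumption 2:** *Every loss is convex and $1$-smooth on $\mathbb R^d$, with $\|\nabla f\|\le1$ on $\mathcal W$.*

A **scheme** for size $n$ consists of a randomized learner $\mathcal A$, defined on datasets of $n/2$ to $n$ records, and an update procedure. It trains on a dataset $S$ of size $n$, and then serves up to $n/2$ deletion requests online. Requests do not depend on the scheme's coins. Let $S_t$ be the dataset after $t$ requests. A **query** returns the value and gradient of one loss at one point of $\mathbb R^d$. The scheme is

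- **exact** if, for all $S$, all requests and all $t$, the $t$th published model has the law of $\mathcal A(S_t)$;
- **state-exact** if the same holds for its entire memory;
- **approximate** if the two laws of the model are always within TV distance $1/4$;
- **$A$-accurate** if $\mathbb E\,\Delta(\mathcal A(S'))\le A/\sqrt n$ for every $P$ and every i.i.d. dataset $S'$ of $n/2$ to $n$ records.

We measure the expected total number of queries, including training. Its supremum over all datasets and request sequences is $\mathbb C_{\rm wc}$. Its supremum over all $P$ and all fixed request sequences, with $S\sim P^n$, is $\mathbb C_{\rm iid}$. In both cases, exactness is required on *every* dataset.

**Lemma 3 (exactness and risk).** *RAC is exact, and its purging variant is state-exact. On i.i.d. data, $\mathbb E\,\Delta(x_j)\le400\cdot2^{-j}$ for all $j$. In particular, RAC is $8000$-accurate.*

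### 3.1 Complexity in the i.i.d. case

Define the **history** $H_l$ as the roundings $\hat g_0,\dots,\hat g_{l-1}$ together with the records in $I_0,\dots,I_{l-1}$. It determines the anchors $x_0,\dots,x_l$ and the inner iterates of the stages before $l$. Let $D_l$ be the number of distinct values that $H_l$ takes over the whole request sequence.

**Lemma 4 (few distinct anchors).** *On i.i.d. data, for $0\le l\le J$,*

$$\mathbb E\,D_l=O\Big(2^l+Jd\sum_{j<l}4^j/M_j\Big).$$

Anchor $x_l$ is used by only $\tilde O(n2^{-l})$ records, so the anchors that change often are the cheap ones.

**Theorem 1 (i.i.d. upper bound).** *Under Assumptions 1 and 2, if $d\le n$, then RAC has*

$$\mathbb C_{\rm iid}=O\big((n+d\sqrt n)\log^3n\big).$$

In the lower bounds, $\mathcal W$ is the ball of diameter $1$ and implied constants depend only on $A$. Schemes may use unlimited memory and may even query deleted records.

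**Theorem 2 (i.i.d. lower bound).** *Fix $A\ge1$ and let $d\ge\sqrt n\ln n$. For every approximate $A$-accurate scheme with $\mathbb C_{\rm iid}\le n^{10}$, there are a distribution $P$ and a request sequence for which the expected number of queries made after training is*

$$\Omega\big(\bar d\sqrt n/\log n\big).$$

### 3.2 Complexity in the worst case

If requests are chosen with knowledge of the data, the estimates can drift steadily instead of fluctuating. The optimal cost is then larger.

**Theorem 3 (worst-case upper bound).** *Under Assumptions 1 and 2, RAC and its purging variant train with at most $n$ queries. On every dataset, each request costs $O(\sqrt{\bar d}\log^4n)$ queries in expectation. For $d>n$ it costs $O(\sqrt n\log^2n)$.*

**Theorem 4 (worst-case lower bound).** *Fix $A\ge1$ and let $d\ge500\ln n$. For every approximate $A$-accurate scheme with $\mathbb C_{\rm wc}\le n^{10}$, there are a dataset and a request sequence for which the expected number of queries made after training is*

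$$\Omega\big(n\sqrt{\bar d}/\log n\big).$$

Together, the four theorems cover every dimension.

**Proposition 1 (optimal complexity).** *Fix $A\ge8000$. For every $d\ge1$, the optimal costs over exact $A$-accurate schemes are*

$$\mathbb C_{\rm iid}=\tilde\Theta\big(n+\bar d\sqrt n\big)\qquad\text{and}\qquad\mathbb C_{\rm wc}=\tilde\Theta\big(n\sqrt{\bar d}\big).$$

*Both rates are unchanged for approximate schemes, and the second is unchanged for state-exact schemes.*

**Example.** Let $d=\sqrt n$. The earlier guarantee is $\tilde O(n^{3/4})$ gradients per deletion. The optimum is $\tilde\Theta(n^{1/4})$ on worst-case data and polylogarithmic on i.i.d. data.

## 4 Conclusions

We have characterized the gradient complexity of exact unlearning at the minimax risk for smooth convex losses, up to logarithmic factors. The cost grows linearly in $d$ on i.i.d. data and as $\sqrt d$ on worst-case data, and both curves saturate at $d\approx n$. Relaxing exactness to a small constant TV error does not help. Our i.i.d. upper bound relies on a cache that remembers the past, and whether a state-exact scheme can match it remains open. Requests that react to the published models are also not covered.

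## References

- Y. Allouah, J. Kazdan, R. Guerraoui, S. Koyejo. The utility and complexity of in- and out-of-distribution machine unlearning. arXiv:2412.09119, 2024.
- O. Angel, Y. Spinka. Pairwise optimal coupling of multiple random variables. arXiv, 2019.
- Y. Cao, J. Yang. Towards making systems forget with machine unlearning. *IEEE S&P*, 2015.
- N. Doikov, A. Koloskova. On optimization complexity of second-order certified unlearning. arXiv:2607.20192, 2026.
- V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NeurIPS*, 2016.
- A. Ginart, M. Guan, G. Valiant, J. Zou. Making AI forget you: data deletion in machine learning. *NeurIPS*, 2019.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- Y. Huang, C. Canonne. Tight bounds for machine unlearning via differential privacy. arXiv:2309.00886, 2023.
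- R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.
- C. T. Li, A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*, 2018.
- T. Lyons, W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 1988.
- C. Maddison. A Poisson process model for Monte Carlo. In *Perturbations, Optimization, and Statistics*, 2016.
- A. Naor, Y. Peres, O. Schramm, S. Sheffield. Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. *Duke Math. J.*, 2006.
- S. Neel, A. Roth, S. Sharifi-Malvajerdi. Descent-to-delete: gradient-based methods for machine unlearning. *ALT*, 2021.
- L. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: a novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.
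- M. Regehr, G. Kamath, A. Lowy. Near-optimal machine unlearning utility for smooth strongly convex losses. arXiv:2606.01527, 2026.
- A. Sekhari, J. Acharya, G. Kamath, A. T. Suresh. Remember what you want to forget: algorithms for machine unlearning. *NeurIPS*, 2021.
- T. Steinke, J. Ullman. Tight lower bounds for differentially private selection. *FOCS*, 2017.
- E. Ullah, R. Arora. From adaptive query release to machine unlearning. *ICML*, 2023.
- E. Ullah, T. Mai, A. Rao, R. Rossi, R. Arora. Machine unlearning via algorithmic stability. *COLT*, 2021.
- L. Xiao, T. Zhang. A proximal stochastic gradient method with progressive variance reduction. *SIAM J. Optim.*, 2014.

## A Proof of Lemma 1

By the mapping theorem, $\{(y_i,\tau_i(g))\}$ is a Poisson process with intensity $\varphi_g(y)\,dy\,d\tau$. Hence the sorted values $\tau_{(1)}<\tau_{(2)}<\cdots$ form a unit-rate process, and the attached points are i.i.d. $\mathcal N(g,\sigma^2I)$, independent of these values. This gives part 1. Conditioning on $\tau_{(1)}$,

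$$\mathbb E\sum_{i\ge2}\Big(\frac{\tau_{(1)}}{\tau_{(i)}}\Big)^{2\kappa}=\mathbb E\int_{\tau_{(1)}}^\infty\Big(\frac{\tau_{(1)}}\tau\Big)^{2\kappa}d\tau=\frac1{2\kappa-1},\tag{4}$$

which gives part 3.

For part 2, let $\delta\le\|g-g'\|/(2\sigma)$ be the TV distance between the two Gaussians. A point $(y,s)$ is selected for both centers if no point $(y',s')$ satisfies

$$s'<s\max\{\varphi_g(y')/\varphi_g(y),\ \varphi_{g'}(y')/\varphi_{g'}(y)\}.$$

This region has measure at most $s(1+\delta)/\min\{\varphi_g(y),\varphi_{g'}(y)\}$. Integrating its void probability over $(y,s)$ by the Mecke formula gives

$$\mathbb P(\mathcal R(g)=\mathcal R(g'))\ge\frac{1-\delta}{1+\delta}\ge1-2\delta.$$

For part 4, write $\log\psi_i(g)=\kappa(\ell_i(g)-\sup_k\ell_k(g))$ with the affine functions

$$\ell_i(g)=\langle y_i,g\rangle/\sigma^2-\|y_i\|^2/(2\sigma^2)-\log s_i.$$

The supremum is convex and almost surely finite on a countable dense set, so it is finite and locally Lipschitz everywhere. Along $g_\theta=g+\theta(g'-g)$, for almost every $\theta$,

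$$\frac d{d\theta}\psi_i(g_\theta)=\kappa\,\psi_i(g_\theta)\,\frac{\langle y_i-\mathcal R(g_\theta),\,g'-g\rangle}{\sigma^2}.$$

The selected point contributes zero. By (4) and the independence noted above, the squared derivatives have expected sum $2\kappa^2\|g-g'\|^2/((2\kappa-1)\sigma^2)$. Jensen's inequality over $\theta\in[0,1]$ and $2\kappa-1\ge\kappa$ finish the proof. ∎

## B Proof of Lemma 2

Let $\mathcal E:=\mathbb E(h(Z_1)-h(Z_0))^2$ and $\bar h(z):=\mathbb E[h(Z_1)\mid Z_0=z]$. For odd $t<T$,

$$h(Z_{t+1})-h(Z_{t-1})=U_t^+-U_t^-,\qquad U_t^\pm:=h(Z_{t\pm1})-\bar h(Z_t).$$

The $U_t^+$ are martingale differences. By reversibility, so are the $U_t^-$ in reversed time. Each has second moment at most $\mathcal E$.

By Doob's inequality, the largest squared initial sum of the $U_t^+$ has mean at most $4T\mathcal E$. An initial sum of the $U_t^-$ is a difference of two tail sums, so the corresponding bound is $16T\mathcal E$. Reaching an odd time takes one more increment, and the largest squared increment has mean at most $T\mathcal E$. Thus $h(Z_t)$ is the sum of $h(Z_0)$ and three controlled terms, and the Cauchy–Schwarz inequality gives the claim. ∎

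## C Proof of Lemma 3

**Exactness.** Say that a request *hits* the slot that holds the deleted record, if there is one. We claim that, given all past hits, the assignment is a uniform injection into the current dataset.

If the next request hits no slot, the assignment is conditionally uniform over the remaining records. If it hits a given slot, the other slots are conditionally uniform, and the replacement completes a uniform injection. This proves the claim by induction. It also shows that hits are independent across requests, and that all slots are hit with the same probability, which is at most $2/n$.

The published model is a fixed function of the assigned records and the Poisson processes. So is the cache of the purging variant. The assignment is independent of those processes, and both exactness claims follow.

**Risk.** A convex $1$-smooth $f$ satisfies

$$\|\nabla f(x)-\nabla f(x^*)\|^2\le2\big(f(x)-f(x^*)-\langle\nabla f(x^*),x-x^*\rangle\big).$$

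Taking expectations and using the optimality of $x^*$, we get for $x,x'\in\mathcal W$

$$\mathbb E_f\|\nabla f(x)-\nabla f(x')\|^2\le4\Delta(x)+4\Delta(x').\tag{5}$$

We use induction, starting from $\Delta(x_0)\le1$. Suppose the claim holds up to $j$, and let $V_i:=\mathbb E\|\nabla f(x_i)-\nabla f(x_{i-1})\|^2$ for a fresh $f$. Then $V_0\le1$, and (5) gives $V_i\le4800\cdot2^{-i}$ for $1\le i\le j$. Hence

$$\sum_{i=0}^j\frac{V_i}{|B_{j,i}|}\le\frac{3200}{M_j}.\tag{6}$$

The blocks of stage $j$ are independent of $x_0,\dots,x_j$. So $\zeta:=\hat g_j-\nabla F(x_j)$ satisfies $\mathbb E\|\zeta\|^2\le d\sigma_j^2+3200/M_j$, and $\mathbb E\|\zeta\|\le57\cdot2^{-j}$.

The direction in (3) is $\nabla F(z_r)+\zeta+\nu_r$, where $\nu_r$ is conditionally centered and $\mathbb E\|\nu_r\|^2\le4\,\mathbb E\Delta(z_r)+4\,\mathbb E\Delta(x_j)$. Smoothness and convexity give

$$\Delta(z_{r+1})\le\langle\nabla F(z_r),z_{r+1}-x^*\rangle+\tfrac12\|z_{r+1}-z_r\|^2,$$

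and the projection step gives

$$\langle\nabla F(z_r)+\zeta+\nu_r,\,z_{r+1}-x^*\rangle\le20\big(\|z_r-x^*\|^2-\|z_{r+1}-x^*\|^2-\|z_{r+1}-z_r\|^2\big).$$

Combining these with $-\langle\nu_r,z_{r+1}-z_r\rangle\le\|\nu_r\|^2/40+10\|z_{r+1}-z_r\|^2$,

$$\mathbb E\Delta(z_{r+1})\le20\,\mathbb E\big(\|z_r-x^*\|^2-\|z_{r+1}-x^*\|^2\big)+\mathbb E\|\zeta\|+0.1\,\mathbb E\Delta(z_r)+0.1\,\mathbb E\Delta(x_j).$$

Summing over $r<2^j$ and using convexity,

$$0.9\,\mathbb E\Delta(x_{j+1})\le20\cdot2^{-j}+\mathbb E\|\zeta\|+0.2\,\mathbb E\Delta(x_j)\le157\cdot2^{-j}.$$

This closes the induction. Finally, $2^{-J}\le20/\sqrt n$. ∎

## D Proof of Lemma 4

A record leaves its slot only when it is deleted. On i.i.d. data, therefore, every hit installs a fresh draw from $P$.

Call a request *critical* if it hits $I_0\cup\dots\cup I_{l-1}$. The critical requests cut time into runs, of which there are at most $2^l$ in expectation. Condition on which requests are critical, which hit some other slot, and which hit none. Fix a run with $T$ hits, and condition also on its losses in $I_0,\dots,I_{l-1}$. The losses $Z$ in the other slots then form a stationary reversible chain. Each step resamples one of at least $n/4$ coordinates, chosen uniformly.

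Let $\mathbf i=(i_0,\dots,i_{l-1})$ pick one point from each of the first $l$ Poisson processes. Force $\hat g_0,\dots,\hat g_{l-1}$ to equal these points. This determines the anchors regardless of $Z$, and (2) then defines vectors $g_j(\mathbf i,Z)$ that depend on $\mathbf i$ only through $i_0,\dots,i_{j-1}$. With $\kappa=J$, put

$$h_{\mathbf i}(Z):=\prod_{j<l}\psi^{(j)}_{i_j}\big(g_j(\mathbf i,Z)\big),$$

where $\psi^{(j)}$ denotes the weights of the $j$th process. If RAC selects $\mathbf i$ at $Z$, then $h_{\mathbf i}(Z)=1$. So the number of histories in the run is at most $\sum_{\mathbf i}\max_th_{\mathbf i}(Z_t)^2$. Given the Poisson processes, we apply Lemma 2 to each $h_{\mathbf i}$. It remains to bound the two resulting sums.

First, integrate out the processes from the last to the first. Lemma 1(3) gives

$$\mathbb E\sum_{\mathbf i}h_{\mathbf i}(Z)^2=\Big(1+\frac1{2J-1}\Big)^l\le3.$$

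Second, let $Z,Z'$ differ in one slot. Then $h_{\mathbf i}(Z)=h_{\mathbf i}(Z')$ unless that slot lies in some $B_{j,i}$ with $j<l$, in which case only the $j$th factor differs. Integrate in the same order, using Lemma 1(4) for that factor and Lemma 1(3) for the others:

$$\mathbb E\sum_{\mathbf i}\big(h_{\mathbf i}(Z)-h_{\mathbf i}(Z')\big)^2\le\frac{6J}{\sigma_j^2}\,\mathbb E\|g_j(Z)-g_j(Z')\|^2.$$

By Lemma 1(3), the anchors on the right have their law under an ordinary execution on $Z$. They are thus independent of the old and the new loss in the changed slot. After averaging over all losses, including those in $I_0,\dots,I_{l-1}$, the last expectation is at most $2V_i/|B_{j,i}|^2$. Averaging over the slot and using (6),

$$\mathbb E\sum_{\mathbf i}\big(h_{\mathbf i}(Z_1)-h_{\mathbf i}(Z_0)\big)^2=O\Big(\frac{Jd}n\sum_{j<l}\frac{4^j}{M_j}\Big).$$

The run therefore contributes $O\big(1+(T/n)Jd\sum_{j<l}4^j/M_j\big)$ histories in expectation. The run lengths sum to at most $n/2$, which proves the lemma. ∎

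## E Proof of Theorem 1

Charge to level $l$ the queries made at $x_l$ by the blocks $B_{j,l}$ and $B_{j,l+1}$, and the queries of the inner loop that produces $x_l$. Every query is charged to some level, and the query points of level $l$ are determined by $H_l$. One execution of step 2 makes at most

$$7J^24^J2^{-l}\le c_l:=nJ^22^{-l}\tag{7}$$

queries at level $l$.

Let $X_l$ be the total number of hits on these blocks. Because of the cache, level $l$ makes at most $D_l(c_l+X_l)$ queries overall. The variable $X_l$ is a sum of independent indicators with mean at most $c_l$, and $c_l\ge\sqrt n$. By the Chernoff bound, $\mathbb P(X_l\ge6c_l)\le2^{-6\sqrt n}$. The total cost never exceeds $n^2$, so these events are negligible.

For $\rho=3/2$ we have $4^j/M_j=(8/3)^{j-J}$. Lemma 4 gives

$$\mathbb C_{\rm iid}=O\Big(\sum_{l=0}^JnJ^22^{-l}\big(2^l+Jd\,(8/3)^{l-J}\big)\Big)=O\big(nJ^3+dn2^{-J}J^3\big).$$

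Since $2^{-J}=O(1/\sqrt n)$, this is the claim. ∎

## F Proof of Theorem 2

We first set up a family of losses and a lemma that serve both lower bounds. Randomly attached halfspace penalties go back to Feldman (2016).

We work on the ball $\mathcal W$ of radius $2$, with losses that are $2$-smooth and $5$-Lipschitz on $\mathcal W$. The map $f\mapsto f(4\,\cdot)/32$ restores Assumptions 1 and 2, so the target risk becomes $\epsilon:=32A/\sqrt n$.

**Gated losses.** Write $x=(a,b)\in\mathbb R^m\times\mathbb R^{d-m}$. Fix $\mu\le1$, $\theta>0$ and the cube $\mathcal Q=[-R/\sqrt m,R/\sqrt m]^m$. A *gate* $\Gamma=(v,j)$ is the halfspace $\{\langle v,a\rangle-b_j\le\theta\}$. A point *crosses* $\Gamma$ if $\langle v,a\rangle-b_j\ge3\theta/2$.

Each record has a vector $\xi\in\{\pm e_1,\dots,\pm e_m\}$ and a set of attached gates. Let $C$ be the intersection of these gates with $\mathcal Q\times\mathbb R_+^{d-m}$. The record's loss is

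$$f(x)=\tfrac\mu2\|x\|^2-\langle\xi,a\rangle+\tfrac12\,\mathrm{dist}(x,C)^2.$$

Since $C$ is closed, convex and contains $0$, this loss has the required regularity. With $u:=\mathbb E\xi/\mu$, the population risk equals, up to an additive constant,

$$\Phi(x)=\tfrac\mu2\|x-(u,0)\|^2+\tfrac12\,\mathbb E\,\mathrm{dist}(x,C)^2.$$

The first term yields the following fact.

> $(\star)$ If $\|u\|\le3/2$ and $\Phi(x^\circ)\le\mu/8$ for some $x^\circ$, then the minimizer of $\Phi$ over $\mathbb R^d$ lies in $\mathcal W$.

Consider a query at $x$ to a record with set $C$. Its *shadow* is the $a$-part of $\mathrm{Proj}_C(x)$, which always lies in $\mathcal Q$. The query *exposes* $\Gamma=(v,j)$ if its shadow $y$ has $\langle v,y\rangle>\theta$.

**Lemma 5 (unseen gate).** *Let a gated dataset $S$, a request sequence, a window of consecutive requests and a gate $\Gamma$ be random, and independent of the coins of an approximate scheme. Form $S^+$ by attaching $\Gamma$ to each record independently with probability $p$. Let $S_{\rm end}$ and $S^+_{\rm end}$ be the survivors at the end of the window. Suppose that*

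*(a) $\mathbb P(\mathcal A(S_{\rm end})\text{ does not cross }\Gamma)+\mathbb P(\mathcal A(S^+_{\rm end})\text{ crosses }\Gamma)\le0.1$; and*

*(b) in the run on $S$, the probability that some query before the window exposes $\Gamma$ is at most $0.1$.*

*Then the number $Q$ of queries during the window, in the run on $S$, satisfies $\mathbb EQ\ge0.3/p$.*

*Proof.* Run the scheme on $S$ and on $S^+$ with the same coins. If a query does not expose $\Gamma$, its projection onto $C$ already lies in $\Gamma$, because $b_j\ge0$ there. Its answer is then the same on both datasets. Queries to records without $\Gamma$ also have the same answers.

The attachments of $\Gamma$ are independent of the run on $S$. So the models published at the end of the window differ with probability at most $0.1+p\,\mathbb EQ$. On the other hand, (a) and the TV guarantee on both datasets show that their crossing probabilities differ by at least $0.9-2\cdot\frac14=0.4$. ∎

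In both constructions, every gate is independently *present* with probability $1/2$, and each present gate is attached to each record independently with probability $p$. A model *errs* on a gate if the gate is present and crossed, or absent and not crossed.

**Step 1: the instance.** Let $\eta$ be a small absolute constant, and let $c>0$ be small in terms of $\eta$ and $A$. In Steps 1–3, $O(\eta^2)$ hides only absolute constants. Set

$$R=\frac1\eta,\quad\mu=\frac\epsilon{\eta^6},\quad p=\frac\mu{\eta^6},\quad N=\frac1{\mu^2},\quad\beta=\frac N{2n+N},\quad m=\lfloor\min\{d/2,cn\}\rfloor,\quad\nu=\frac N{2m},$$

$$w=\Big\lceil\frac{1600R^2\ln n}{m\beta^2\mu^2}\Big\rceil,\qquad\alpha=\sqrt w\,\beta\mu,\qquad\theta=\frac\alpha2,\qquad k=\Big\lfloor\frac{\eta^4}{\alpha^2}\Big\rfloor.$$

Here $N/n\le1$ is a constant and $w=\Theta(n\log n/m)$. Since $d\ge\sqrt n\ln n$, for small $c$ and large $n$ we have

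$$\theta\ge20R\sqrt{\tfrac{\ln n}m},\quad\alpha^2\le\tfrac1{\sqrt m},\quad\tfrac{\eta^4}2\le k\alpha^2\le\eta^4,\quad k,w\le m,\quad\nu\ge\tfrac1\eta,\quad p\sqrt m\le1.$$

Draw $\lambda_1,\dots,\lambda_m$ independently with $(1+\lambda_i)/2\sim\mathrm{Beta}(\nu,\nu)$. Let $P_\lambda$ be the law of $\chi e_i$, where $i$ is uniform and the sign $\chi$ has mean $\lambda_i$. Records have $\xi\sim P_\lambda$, so $u=\lambda/(m\mu)$.

For $j\le k$, gate $j$ is $(v_j,j)$, where $v_j$ is $w^{-1/2}$ times a sum of $w$ independent *weak samples* from $P_{\beta\lambda}$. Given $\lambda$, the vector $v_j$ has mean $\alpha u$ and covariance at most $I/m$.

Records are deleted in uniformly random order. We split the first $cn$ requests into $\lfloor cn/w\rfloor$ windows of length $w$, and fix one window.

**Step 2: an accurate learner rarely errs.** Let $\hat x=(a,b)$ be the output of $\mathcal A$ on the survivors, and let $\bar u$ be the projection of $u$ onto $\mathcal Q$. The Beta moments give $\mathbb E\|u\|^2=2\nu/(2\nu+1)$ and $\mathbb Eu_i^4\le3/m^2$. Therefore

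$$\mathbb E(\|u\|^2-1)^2=O(\eta^2),\qquad\mathbb E\|u\|^4\le2,\qquad\mathbb E\|u-\bar u\|^2\le\frac m{R^2}\sum_i\mathbb Eu_i^4\le3\eta^2.$$

Let $x^\circ=(\bar u,b^\circ)$, where $b_j^\circ=\max\{\langle v_j,\bar u\rangle,0\}$ for $j\le k$ and the other entries are zero. This point lies in every set $C$. Since $\mathbb E\langle v_j,\bar u\rangle^2\le3\alpha^2$, we have $\mathbb E\Phi(x^\circ)\le3\mu\eta^2$. So the event $\mathcal E$ that the hypotheses of $(\star)$ hold for this $x^\circ$ has probability $1-O(\eta^2)$. By accuracy,

$$\mathbb E[\Phi(\hat x)1_{\mathcal E}]\le4\mu\eta^2.\tag{8}$$

*Present gates.* Let $\mathcal B$ be the set of present gates that $\hat x$ crosses. Take a fresh record with set $C$, and let $G$ be the sum of the normals $(v_j,-e_j)$ over those $j\in\mathcal B$ attached to it. Each such gate contributes at least $\theta/2$ to $\langle G,\hat x-\mathrm{Proj}_C\hat x\rangle$. By the Cauchy–Schwarz inequality and (8),

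$$\tfrac12p\theta\,\mathbb E\big[|\mathcal B|1_{\mathcal E}\big]\le\big(\mathbb E\|G\|^2\cdot8\mu\eta^2\big)^{1/2}.$$

Given $\lambda$, the second-moment matrix of $v_j$ is at most $I/m+\alpha^2uu^\top$. Hence $\mathbb E\|v_j\|^2\le2$, and $\mathbb E|\langle v_j,v_{j'}\rangle|\le2/\sqrt m$ for $j\ne j'$. It follows that

$$\mathbb E\|G\|^2\le3pk+2p^2k^2/\sqrt m\le5pk.$$

Consequently $\mathbb E[|\mathcal B|1_{\mathcal E}]/k=O\big(\sqrt{\mu\eta^2/(pk\theta^2)}\big)=O(\eta^2)$.

*Absent gates.* If gate $j$ is absent, then $v_j$ and $\hat x$ are independent given $\lambda$. So $\langle v_j,a\rangle-\alpha\langle u,a\rangle$ has second moment at most $4/m=O(\eta^2)\theta^2$. By (8) and the moment bounds on $u$, also $\mathbb E[(\langle u,a\rangle-1)^21_{\mathcal E}]=O(\eta^2)$.

Setting $b_j=0$ for all absent $j$ does not increase any distance $\mathrm{dist}(\hat x,C)$. By $(\star)$ and accuracy,

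$$\mathbb E\Big[1_{\mathcal E}\sum_{j\text{ absent}}b_j^2\Big]\le\frac{2\epsilon}\mu=O(\eta^2)\,k\theta^2.$$

Failing to cross gate $j$ requires $|\langle v_j,a\rangle-b_j-\alpha|>\theta/2$. Markov's inequality now bounds the expected fraction of such errors by $O(\eta^2)$.

Altogether, $\hat x$ errs on a uniformly random gate with probability $O(\eta^2)\le1/20$.

**Step 3: planting a gate.** Choose $j$ uniformly, and condition on gate $j$ being absent. Let $\xi_1,\dots,\xi_w$ belong to the records deleted in the window. Independently for each $r\le w$, let $\xi_r'=-\xi_r$ with probability $(1-\beta)/2$, and otherwise let $\xi_r'$ be a fresh draw from $P_\lambda$. Put

$$v=w^{-1/2}\sum_{r\le w}\xi_r',\qquad\Gamma=(v,j).$$

Given $\lambda$, the other gates and the survivors, the $\xi_r'$ are i.i.d. from $P_{\beta\lambda}$. So $(S_{\rm end},\Gamma)$ and $(S^+_{\rm end},\Gamma)$ have the laws considered in Step 2, conditioned on gate $j$ being absent and present, respectively. This proves condition (a).

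For condition (b), let $\mathcal G$ contain $j$, the presence bits, the weak samples of the other gates, all $n$ records with their attachments, the requests before the window, and the scheme's coins. It determines every shadow before the window. Put $\hat\lambda=\mathbb E[\lambda\mid\mathcal G]$, and let $\bar\xi$ be the mean of $\xi$ over the records alive when the window starts. The choice of $\beta$ gives

$$\mathbb E[v\mid\mathcal G,\lambda]=\frac{\sqrt w}2\Big((1+\beta)\frac\lambda m-(1-\beta)\bar\xi\Big)=\frac{\sqrt w(1+\beta)}{2m}(\lambda-\hat\lambda)+\alpha\mu Y,\tag{9}$$

where $Y:=(n+N)\hat\lambda/m-n\bar\xi$.

We bound $Y$ by the integration by parts behind Beta-prior fingerprinting (Steinke and Ullman, 2017). Let $n_i$ be the number of the $n$ records with $\xi=\pm e_i$, and let $\Sigma_i$ be the sum of their signs. Given $\mathcal G$, the $\lambda_i$ are independent, with densities proportional to

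$$(1+\lambda_i)^{\nu+(n_i+\Sigma_i)/2-1}(1-\lambda_i)^{\nu+(n_i-\Sigma_i)/2-1}L_i(\lambda_i).$$

Here $L_i(\lambda_i)=\prod(1+\beta\chi\lambda_i)$, with the product over the signs $\chi$ of the weak samples on coordinate $i$. The derivative of $(1-\lambda_i^2)$ times this density integrates to zero, so

$$(n_i+2\nu)\hat\lambda_i-\Sigma_i=\mathbb E\big[(1-\lambda_i^2)L_i'(\lambda_i)/L_i(\lambda_i)\mid\mathcal G\big].\tag{10}$$

Now decompose

$$Y_i=\big[(n_i+2\nu)\hat\lambda_i-\Sigma_i\big]+(n/m-n_i)\hat\lambda_i+(\Sigma_i-n\bar\xi_i),$$

and bound the expected squared norms of the three resulting vectors.

- Given $\lambda$ and the coordinates of the weak samples, $L_i'/L_i$ is a sum of independent centered terms of variance $\beta^2/(1-\beta^2\lambda_i^2)$. By (10) and Jensen's inequality, the first vector contributes at most $kw\beta^2=k\alpha^2N\le\eta^4N$.
- The counts $n_i$ are independent of $\lambda$, so the second contributes at most $\sum_i\mathrm{Var}(n_i)\,\mathbb E\lambda_i^2\le nm/N$.
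- If $t\le cn$ requests precede the window, the third vector is $t$ times the difference between the means of the deleted and the alive records. It contributes at most $2t$.

For small $c$, we get $\mathbb E\|Y\|^2\le12\eta^4N$. Hence $\mu\|Y\|\le\eta/6$ except with probability $O(\eta^2)$. On that event, $\alpha\mu\langle Y,y\rangle\le\theta/3$ for every $y\in\mathcal Q$, since $\|y\|\le R$.

Fix a $\mathcal G$-measurable $y\in\mathcal Q$. By (9), two other terms contribute to $\langle v,y\rangle$.

- The term $\langle v-\mathbb E[v\mid\mathcal G,\lambda],y\rangle$ is $w^{-1/2}$ times a centered sum of $w$ variables bounded by $R/\sqrt m$. The window samples the alive records without replacement, which can only decrease the moment generating function (Hoeffding, 1963, Theorem 4). So this term is sub-Gaussian with variance proxy $R^2/m$.
- The term involving $\lambda-\hat\lambda$ is, given $\mathcal G$, a sum of independent bounded centered variables. Its variance proxy is at most $wR^2/m^2\le R^2/m$.

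Each term exceeds $\theta/3$ with conditional probability at most $\exp(-\theta^2m/(18R^2))\le n^{-22}$. Conditioned on absence, the expected number of queries is at most $2n^{10}$. So some query before the window exposes $\Gamma$ with probability at most $O(\eta^2)+4n^{-12}\le0.1$. This is condition (b).

**Step 4: summing over windows.** Gate $j$ is absent with probability $1/2$. By Lemma 5, every window therefore costs at least $0.15/p=\Omega(\sqrt n)$ expected queries on the instance of Step 1. There are $\Omega(m/\log n)$ windows, and $m=\Omega(\bar d)$. Given $\lambda$, the gates and the presence bits, the records are i.i.d. and independent of the deletion order. Averaging yields a fixed $P$ and a fixed order with the claimed cost. ∎

## G Proof of Theorem 3

Training makes at most two queries per slot, hence at most $n$ in total.

A request changes $H_l$ only if it hits $I_0\cup\dots\cup I_{l-1}$, or if it hits some $B_{j,i}$ with $j<l$ and changes $\hat g_j$. A hit on $B_{j,i}$ leaves the earlier stages unchanged and moves $g_j$ by at most $4/|B_{j,i}|$. Both values of $g_j$ are independent of the $j$th Poisson process. By Lemma 1(2),

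$$\mathbb P(H_l\text{ changes})\le\frac2n\Big(2^l+\sum_{j<l}\min\big\{24M_j,\ 4J2^j\sqrt d\big\}\Big).$$

Even after purging, the request costs at most $2+\sum_lc_l1\{H_l\text{ changes}\}$ queries, with $c_l$ from (7).

If $d\le n$, the second entry of the minimum bounds the probability by $O(J2^l\sqrt d/n)$, and the expected cost is $O(J^4\sqrt d)$. If $d>n$, then $M_j=4^j$. The probability is then $O(4^l/n)$, and the expected cost is $O(J^2\sqrt n)$. ∎

## H Proof of Theorem 4

We use the gated losses of Appendix F with $R=1$.

**Step 1: the instance.** Let $\eta$ be a small absolute constant and $c$ small in terms of $\eta$ and $A$. Set

$$s=\lceil480\ln n\rceil,\qquad k=\Big\lfloor\frac{\min\{d,cn\}}{s+1}\Big\rfloor,\qquad m=ks,\qquad\theta=\frac1{4\sqrt k},$$

$$K=\Big\lfloor\frac\eta{\epsilon\sqrt m}\Big\rfloor\ge8,\qquad\mu=\frac1{K\sqrt m}\in\Big[\frac\epsilon\eta,\frac{2\epsilon}\eta\Big],\qquad p=\frac\mu\eta.$$

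Split the coordinates of $a$ into $k$ groups of size $s$. For each epoch $\ell\le K/4$, draw a uniform pattern $\omega^\ell\in\{\pm1\}^m$. Let $v_{j,\ell}$ be its restriction to group $j$, divided by $\sqrt s$. The gates are $(v_{j,\ell},j)$. By Hoeffding's inequality, every fixed $y\in\mathcal Q$ satisfies

$$\mathbb P(\langle v_{j,\ell},y\rangle>\theta)\le e^{-s/32}\le n^{-15}.\tag{11}$$

Each record has a uniform $\xi$ and an independent uniform label in $\{1,\dots,K\}$. Epoch $\ell$ visits the groups in a uniformly random order. The *window* for group $j$ deletes, for every coordinate $i$ of that group,

- the records with label $\ell$ and $\xi=-\omega_i^\ell e_i$; and,
- if $\ell\ge2$, the records with label $\ell-1$ and $\xi=\omega_i^{\ell-1}e_i$.

We truncate the sequence at $n/2$ requests. Each record is deleted with probability at most $1/4$, so truncation has probability at most $e^{-n/8}$.

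Fix the $r$th window of an epoch $\ell\ge2$, with $r\ge k/2$. At its end, each group has a *current* pattern and gate, namely those of its latest window. Let $q\in[3/4,1]$ be the probability that a record has survived the untruncated sequence so far.

Given the patterns, the presence bits, the visiting orders and the surviving identifiers, the survivors are i.i.d. Their distribution has $u_i=\omega_i/(2q\sqrt m)$, where $\omega$ collects the current patterns. Thus $u\in\mathcal Q$, and every current gate satisfies $2\theta\le\langle v,u\rangle\le3\theta$.

**Step 2: an accurate learner rarely errs.** By (11), with probability at least $1-n^{-13}$, all non-current gates satisfy $\langle v,u\rangle\le\theta$. We work on this event.

Let $x^\circ=(u,b^\circ)$, where $b_j^\circ=2\theta$ if the current gate of group $j$ is present, and $b_j^\circ=0$ otherwise. This point lies in every set $C$, and $\Phi(x^\circ)\le\mu/8$. So $(\star)$ applies. Moreover, $\Phi$ separates over the groups, with $b_j$ assigned to group $j$. Let $\hat x$ be the learner's output on the survivors.

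- Suppose a current gate is absent. Its group's term in $\Phi$ has minimum zero, attained at $(u,0)$. An error puts that group of $\hat x$ at squared distance at least $\theta^2/8$ from the minimizer, and so adds at least $\mu\theta^2/16$ to $\Delta(\hat x)$.
- Suppose a current gate is present. An error puts $\hat x$ at squared distance at least $\theta^2/8$ from that gate, and so adds at least $p\theta^2/16$ to $\Phi(\hat x)\le\mu/8+\Delta(\hat x)$.

The expected number of errors on current gates is therefore at most

$$256k\Big(\frac\epsilon\mu+\frac{\mu/8+\epsilon}p\Big)=O(\eta k).$$

The survivors depend on the visiting order only through the set of the first $r$ groups. Given this set, the group just visited is uniform in it. So $\hat x$ errs on that group's current gate $\Gamma$ with probability $O(\eta)+o(1)\le1/20$. After conditioning on $\Gamma$ being absent, this is condition (a) of Lemma 5.

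**Step 3: the gate is unseen.** If $\Gamma$ is absent, its direction is independent of the dataset and of all earlier requests. It is thus independent of all earlier shadows. By (11), it is exposed before the window with probability at most $2n^{10}\cdot n^{-15}$. This is condition (b).

**Step 4: summing over windows.** Each such window costs at least $0.15/p=\Omega(\sqrt n)$ expected queries. There are $\Omega(Kk)=\Omega(\sqrt{nm}/\log n)$ of them, and $m=\Omega(\bar d)$. Averaging yields a fixed dataset and request sequence with the claimed cost. ∎

## I Proof of Proposition 1

The upper bounds follow from Lemma 3 and Theorems 1 and 3, using $\mathbb C_{\rm iid}\le\mathbb C_{\rm wc}$ when $d>n$.

For the lower bounds, a cost above $n^{10}$ leaves nothing to prove. Otherwise Theorems 2 and 4 apply in their ranges of $d$. Below those ranges both claimed rates are $\tilde O(n)$, so it suffices to show that training needs $\Omega(n)$ queries.

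Consider the losses $f(x)=\chi\langle e_1,x\rangle$, where the sign $\chi$ has mean $\gamma$ or $-\gamma$ and $\gamma=10A/\sqrt n$. An output whose first coordinate has the wrong sign has excess risk at least $\gamma/2$. An accurate learner therefore distinguishes the two cases with error probability at most $1/5$. Each newly queried record adds $O(\gamma^2)$ to the Kullback–Leibler divergence between the two transcript laws. Hence the expected number of queries is $\Omega(\gamma^{-2})=\Omega(n)$. ∎
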